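# Negative Transfer and Minimax-Optimal Labels in Survival Distillation from an Exact Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification, a teacher that knows the true class probabilities can only reduce the variance of a student's training signal. Discrete survival knowledge distillation (DiSKD) applies such soft labels to every interval in which a subject is at risk. We ask whether an exact teacher is still harmless, and show that it is not. It can multiply the student's asymptotic excess deviance by an arbitrarily large factor. For a correctly specified student that uses fewer covariates, the sharp factor is four. For students whose hazards have relative error at most $\epsilon$, we determine exactly which distillation weights are harmless. We then find the largest fraction of label noise that any unbiased method can be guaranteed to remove. It is attained by a unique schedule of time-varying weights, and on fine grids it tends to $(1-2\epsilon)_+^2$ as the cumulative hazard grows. Finally, we construct labels that keep any smaller guarantee while making the excess deviance of a life-table student free of its dimension.

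## 1. Introduction

Knowledge distillation trains a student on probabilities supplied by a teacher (Hinton et al., 2015). Its standard statistical justification is variance reduction. Replacing a class label by its true conditional probability is a conditional expectation, so it cannot increase variance, however poor the student is (Menon et al., 2021). Morad et al. (2026) develop the consequences for stochastic gradient descent.

Deng et al. (2026) extend distillation to censored competing risks. Their method, DiSKD, mixes each interval's event indicator with the teacher's hazard. One of their applications compresses a transplant model with donor, recipient and center covariates into a donor-only score. In such a task the teacher may be excellent while the student cannot reproduce it. Their analysis balances variance reduction against teacher bias, and they note that it does not guarantee improvement. This raises a basic question: *if the teacher has no bias at all, can it still hurt?*

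It can, because the outcome enters the likelihood twice, through the event indicators and through the at-risk indicators. The two sources of noise may cancel. Smoothing only the first can destroy the cancellation.

A related effect is known in simulation. Glasserman (1993) studies the replacement of a point process by its intensity and gives correlation and monotonicity conditions sufficient for variance reduction. Liu et al. (2020) show that stepwise conditioning can increase variance in off-policy evaluation. To our knowledge, neither sharp thresholds nor optimal labels are known for hazard distillation.

Our tools have classical sources. Hardy-type operators for hazard scores appear in Ritov & Wellner (1988) and Efron & Johnstone (1990). Our constant-weight bound is a weighted Opial inequality in the sense of Boyd & Wong (1967). Our recursion uses the completion of squares from $H^\infty$ control (Başar & Bernhard, 1995), and the resulting labels resemble eligibility traces (Sutton, 1988).

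We establish the following: (1) an exact teacher can cause unbounded negative transfer; (2) the worst-case effect of any weight schedule is an explicit eigenvalue; (3) one schedule is minimax optimal, even against methods that know the student and the censoring distribution; (4) on fine grids there are sharp thresholds at relative errors $1/4$ and $1/2$; and (5) labels that use the later outcome can outperform every equally safe schedule by an unbounded factor.

## 2. Method

### 2.1. Internal Model and Teacher Predictions

Consider i.i.d. subjects followed over $K$ intervals with $J$ causes. A subject has covariates $Z$, failure interval $D\in\{1,\dots,K,\infty\}$, cause $\Delta$, and last observable interval $C\in\{1,\dots,K\}$. We assume that $C$ is independent of $(D,\Delta)$ given $Z$. Put

$$X=\min(D,C),\qquad Y_k=I(X\ge k),\qquad \delta_{kj}=I(D=k\le C,\ \Delta=j),\qquad N_k=\sum_j\delta_{kj}.$$

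Let $\lambda_k=(\lambda_{k1},\dots,\lambda_{kJ})^\top$ be the true cause-specific hazards given $Z$. They are positive with sum below one. Suppressing $Z$, write

$$a_k=\sum_j\lambda_{kj},\quad s_k=1-a_k,\quad o_k=\frac{a_k}{s_k},\quad S_k=\prod_{l\le k}s_l,\quad y_k=P(Y_k=1\mid Z).$$

Let $s_{\min}=\min_k s_k$ and $\Lambda=\sum_k o_k$. On a fine grid, $\Lambda$ approximates the cumulative hazard. Every censoring distribution satisfies $y_{k+1}\le s_ky_k$.

The student has differentiable logits $r_k(\theta;Z)\in\mathbb R^J$, Jacobians $\dot r_k$, and hazards $\mu_{kj}=e^{r_{kj}}/(1+\sum_i e^{r_{ki}})$. Except in Section 4.3, the teacher is *exact*: it reports $\lambda$.

### 2.2. Distilled Gradient and Excess Deviance

Given labels $L_k\in\mathbb R^J$, one subject's objective and its gradient are

$$\sum_kY_k\Big[L_k^\top r_k-\log\Big(1+\sum_je^{r_{kj}}\Big)\Big],\qquad \Gamma=\sum_kY_k\,\dot r_k^\top(L_k-\mu_k).$$

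Internal-only training uses $L_k=\delta_k$, with gradient $\Gamma_0$. A *schedule* $(\alpha_1,\dots,\alpha_K)\in[0,1]^K$, which may depend on $Z$, uses

$$L_k=(1-\alpha_k)\delta_k+\alpha_k\lambda_k.$$

At unit temperature, DiSKD with weight $\eta$ is the constant schedule $\alpha=\eta/(1+\eta)$ (Deng et al., 2026, Proposition 2.2). Its gradient is $\Gamma_\alpha=\Gamma_0-\alpha M$, where

$$M=\sum_kY_k\,\dot r_k^\top(\delta_k-\lambda_k)$$

is the *label noise*. Write $V=\operatorname{Cov}(M)$ and $\Sigma=\operatorname{Cov}(\Gamma)$.

A gradient rule is *unbiased* if $E(\Gamma\mid Z)=E(\Gamma_0\mid Z)$. Unbiased labels share the population deviance $R$, its minimizer $\theta^\star$, and the Hessian $H=\nabla^2R(\theta^\star)$, which we assume positive definite. Under the usual $M$-estimation conditions (van der Vaart, 1998, Theorem 5.23), $\sqrt n(\hat\theta-\theta^\star)$ converges to $N(0,H^{-1}\Sigma H^{-1})$. The limit law of $n\{R(\hat\theta)-R(\theta^\star)\}$ then has mean

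$$\mathcal E=\tfrac12\operatorname{tr}(H^{-1}\Sigma),$$

which we call the *excess deviance*. For logits affine in $\theta$ with bounded coefficients, this limit follows from concavity (Hjort & Pollard, 1993). All our lower-bound constructions are of this form. Our covariance guarantees need no asymptotics and apply to any architecture.

### 2.3. Guaranteed Gain

**Definition 2.1.** Fix the hazards $\lambda$ and $\epsilon>0$. A student is *$\epsilon$-close* if $|\mu_{kj}-\lambda_{kj}|\le\epsilon\lambda_{kj}$ for all $k,j$. The *guaranteed gain* of an unbiased rule is the largest $\kappa$ such that

$$\operatorname{Cov}(\Gamma_0\mid Z)-\operatorname{Cov}(\Gamma\mid Z)\succeq\kappa\operatorname{Cov}(M\mid Z)$$

for every $\epsilon$-close student, every Jacobian and every censoring distribution. The rule is *harmless* if $\kappa\ge0$.

The tolerance may depend on $Z$, and every student is $\epsilon(Z)$-close for some finite $\epsilon(Z)$. A gain of at least $\kappa$ at every $Z$ gives $\Sigma_0-\Sigma\succeq\kappa V$. Applied at $\theta^\star$, this yields

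$$\mathcal E_0-\mathcal E\ge\tfrac\kappa2\operatorname{tr}(H^{-1}V).$$

For classification ($K=1$), the teacher's labels have gain one.

To study general $K$, fix $Z$ and a parameter direction $v$. Define

$$G=v^\top\Gamma_0,\qquad x_k=\dot r_kv,\qquad m_k=x_k^\top\lambda_k,\qquad g_k=x_k^\top(\lambda_k-\mu_k).$$

Let $\Omega_k=\operatorname{diag}(\lambda_k)-\lambda_k\lambda_k^\top$, $\|x\|_k^2=x^\top\Omega_kx$, and $\sigma_k=\|x_k\|_k$. Then $\operatorname{Var}(v^\top M\mid Z)=\sum_ky_k\sigma_k^2$.

**Proposition 2.2.** *For fixed $u_k\in\mathbb R^J$, let $W=\sum_kY_ku_k^\top(\delta_k-\lambda_k)$ and $U_k=\sum_{l\le k}u_l^\top\lambda_l$. Conditionally on $Z$,*

$$\operatorname{Var}(G)-\operatorname{Var}(G-W)=\sum_ky_k\big\{\sigma_k^2-\|x_k-u_k\|_k^2-2g_kU_{k-1}\big\}.\tag{1}$$

*For an $\epsilon$-close student,*

$$|m_k|\le\sqrt{o_k}\,\sigma_k,\qquad |g_k|\le\epsilon\sqrt{o_k}\,\sigma_k.\tag{2}$$

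The last term in (1) couples noise removed early with the student's misfit later. It vanishes in classification and whenever the student reproduces the teacher. Proofs are given in Appendix A.

## 3. Theoretical Properties

The coupling can outweigh the entire benefit of distillation.

**Theorem 3.1** (Negative transfer). *Fix a constant weight $\alpha\in(0,1]$.*

*(a) The ratio $\mathcal E_\alpha/\mathcal E_0$ is unbounded over problems with one cause, no covariates, no censoring and a constant-hazard student.*

*(b) Suppose the student uses a subvector $Z'$ of $Z$ and is correctly specified, in that $\mu_k=E(\delta_k\mid Y_k=1,Z')$ at $\theta^\star$. Then*

$$\mathcal E_\alpha\le(1+\alpha)^2\mathcal E_0,$$

*and the constant is sharp. For some such problems, $\mathcal E_\alpha$ is strictly increasing on $[0,1]$.*

For an exact teacher, the leading term in Theorem 3.1 of Deng et al. (2026) carries the factor $(1-\alpha)^2$. That theorem concerns vanishing weights, for which its remainder absorbs this factor, so there is no contradiction. At a fixed weight, $(1-\alpha)^2$ is correct when $\mu=\lambda$. Omitting a covariate can turn it into nearly $(1+\alpha)^2$.

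To determine when harm is possible, define the $K\times K$ matrices

$$B_{kl}=I(k<l)\sqrt{o_ko_lS_{l-1}/S_{k-1}},\qquad T=I-\epsilon B.$$

Let $h$ be the largest eigenvalue of $(B+B^\top)/2$.

**Theorem 3.2** (Exact worst case of a schedule). *Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_K)$. The guaranteed gain of the schedule is at least the smallest eigenvalue of*

$$Q_A=2A-A^2-\epsilon(AB+B^\top A),$$

*with equality if $\epsilon<1$. For a constant weight, this eigenvalue is $\alpha(2-\alpha-2\epsilon h)$. Moreover, $h\le2/s_{\min}$.*

Thus, for $\epsilon<1$, DiSKD is harmless at every weight exactly when $\epsilon h\le1/2$. Its best guarantee is $(1-\epsilon h)_+^2$. When $\epsilon h\ge1$, every positive weight can hurt.

## 4. Distillation with Optimal Labels

### 4.1. Time-Varying Weights

Let $\kappa^\star$ be the smallest eigenvalue of $T^\top T$. It is positive because $T$ is unit triangular.

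**Theorem 4.1** (Minimax gain).

*(a) For every $\epsilon>0$, the eigenvalue $\kappa^\star$ is simple and has a positive eigenvector $z^\star$. The schedule*

$$\alpha_k^\star=(Tz^\star)_k/z_k^\star$$

*has guaranteed gain at least $\kappa^\star$. It satisfies $\kappa^\star=\alpha_1^\star\le\alpha_k^\star\le\alpha_K^\star=1$.*

*(b) For $\epsilon<1$, no unbiased rule guarantees more, even if it knows the student and the censoring distribution. No other schedule attains $\kappa^\star$, and $\kappa^\star>(1-\epsilon h)_+^2$ whenever $K\ge2$.*

*(c) For $\epsilon<1$, there is a problem with a one-parameter $\epsilon$-close student in which every estimator of $\theta^\star$ that is regular under an unknown covariate distribution has $\mathcal E\ge\mathcal E_0-\kappa^\star V/(2H)$.*

An exact teacher can therefore always be made strictly useful. The optimal schedule relies on it least in the first interval and completely in the last. It is computed from $\epsilon$ and the teacher's overall hazards alone.

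**Theorem 4.2** (Fine grids). *Let $0<\epsilon<1$, $\max_ko_k\to0$, and $\sum_ko_k\to\Lambda\in(0,\infty)$. Let $\nu_\epsilon$ be the lowest eigenvalue of*

$$-f''=\nu f,\qquad f'(0)=(\tfrac12-\epsilon)f(0),\qquad f'(\Lambda)=-\tfrac12f(\Lambda).\tag{3}$$

*Let $\phi\in(0,\pi/2)$ solve $4\phi\tan\phi=\Lambda$. Then*

$$h\to2\sin^2\phi,\qquad \kappa^\star\to\kappa(\epsilon,\Lambda)=\frac{(1-2\epsilon)^2+4\nu_\epsilon}{1+4\nu_\epsilon}>0.$$

*As $\Lambda\to\infty$,*

$$\kappa(\epsilon,\Lambda)\sim\begin{cases}(1-2\epsilon)^2,&\epsilon<1/2,\\ \pi^2/\Lambda^2,&\epsilon=1/2,\\ (2-1/\epsilon)^2e^{-(2\epsilon-1)\Lambda},&\epsilon>1/2.\end{cases}$$

In this limit $h$ increases to $2$ with $\Lambda$. Hence all constant weights are harmless at all horizons exactly when $\epsilon\le1/4$. Some method guarantees a gain bounded away from zero at all horizons exactly when $\epsilon<1/2$.

### 4.2. Outcome-Tilted Labels

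A schedule obtains its guarantee by retaining part of the observed labels. This is costly when the student turns out to be correct and has many parameters. We can avoid that cost by letting each label depend on the subject's later outcome.

Fix $0\le\kappa<\kappa^\star$. Starting from $P_K=0$, compute for $k=K,\dots,1$

$$q_k=\frac{s_kP_k}{1+a_kP_k},\qquad d_k=1-\kappa-o_kq_k,\qquad P_{k-1}=q_k+\frac{o_k(\epsilon+q_k)^2}{d_k}.\tag{4}$$

For $k\le X$, define the *tilted labels*

$$L_k=\rho_k\lambda_k,\qquad \rho_k=\prod_{l=k}^{X}\frac{1+P_lN_l}{1+P_la_l}.\tag{5}$$

Given $\kappa$, they cost $O(JK)$ operations per subject and are computed once before training.

**Theorem 4.3** (Guaranteed gain without a dimension cost).

*(a) The recursion is well defined, with $d_k\ge\kappa^\star-\kappa$ and $0\le P_k\le\epsilon^2/\{s_{\min}(\kappa^\star-\kappa)\}$. The tilted labels are nonnegative, sum to at most one, are unbiased, and have guaranteed gain at least $\kappa$.*

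*(b) Let $\epsilon<1$ and $P(C=K)>0$. Consider the life-table student, with no covariates and $JK$ free logits. The tilted labels satisfy*

$$\mathcal E\le\frac{\epsilon^2\Lambda}{2s_{\min}(\kappa^\star-\kappa)},$$

*whereas every schedule with guaranteed gain at least $\kappa$ satisfies*

$$\mathcal E\ge\frac{J\,(\kappa-1+2\epsilon h)_+^2}{8\epsilon^2\Lambda\max_ko_k}.$$

Take $o_k=\Lambda/K$ and fix $\kappa\ge0$ strictly between the limits of $1-2\epsilon h$ and $\kappa^\star$. Theorems 4.1 and 4.2 show that such values exist. As $K$ grows, every schedule with this guarantee has excess deviance of order $JK$, as does internal-only training. The excess deviance of the tilted labels stays bounded.

### 4.3. Inexact Teachers

The guarantees tolerate teacher error on the scale of sampling error.

**Proposition 4.4.** *Suppose the logits are affine with bounded coefficients, all $\lambda_{kj}$ and $s_k$ are bounded away from zero, and the student is $\epsilon$-close at $\theta^\star$. Let $0\le\kappa<\inf_Z\kappa^\star(Z)$. Compute the labels from the teacher*

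$$\tilde\lambda_{kj}=\lambda_{kj}\{1+n^{-1/2}\zeta_{kj}(Z)\},\qquad |\zeta_{kj}|\le\zeta.$$

*With $\bar o=E\sum_kY_ko_k$, the mean $\mathcal E$ of the limiting scaled excess deviance satisfies*

$$\mathcal E_0-\mathcal E\ge\tfrac12(\kappa-c\,\zeta^2\bar o)\operatorname{tr}(H^{-1}V),$$

*where $c=1$ for the optimal schedule and $c=4$ for the tilted labels.*

On a fine grid, $\zeta^2\bar o$ is approximately the teacher's squared relative error times the expected number of internal events.

## 5. Examples

**Two Intervals.** Let $a_1=1/2$, $a_2=8/9$ and $\epsilon=3/4$, so that $\epsilon B_{12}=3/2$. The teacher's own labels have guaranteed gain $-1/2$. The best constant weight guarantees $1/16$. The schedule $(1/4,1)$ guarantees $\kappa^\star=1/4$.

**Individual Risk.** In the fine-grid limit, $h=1/2$ at $\Lambda=2\pi/(3\sqrt3)$, an event probability of about 70%. Below this risk, DiSKD is harmless whenever $\epsilon<1$. The condition applies to each subject separately. In our sharpness construction for Theorem 3.1(b), the cohort's event rate tends to zero.

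**Weibull and Frailty Models.** Consider the continuous-time analogue with complete follow-up and one log-scale parameter. Let $E_s$ and $E_t$ be the student's and teacher's cumulative hazards at the failure time. Then $E_t$ is standard exponential and $\Gamma_\alpha=(1-E_s)-\alpha(1-E_t)$. The variance is minimized at $\alpha=\operatorname{Cov}(E_s,E_t)$, so full distillation hurts exactly when this covariance is below $1/2$.

For an exponential student and Weibull data with shape $\beta$, we have $E_s=E_t^{1/\beta}/E(E_t^{1/\beta})$, and the covariance is $1/\beta$. Full distillation hurts when $\beta>2$.

Suppose instead that the teacher observes a gamma frailty with variance $\psi$ and the student has the correct marginal hazard. Then $E_s$ is standard exponential and $E(E_t\mid E_s)=(1+1/\psi)(1-e^{-\psi E_s})$. The covariance is $1/(1+\psi)$. The best weight is $\eta=1/\psi$, and full distillation hurts when $\psi>1$.

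## 6. Discussion

In survival distillation, the appropriate weight depends on the student's misfit as well as the teacher's accuracy. A small validated weight therefore need not indicate a poor teacher.

The same coupling affects other sums of stepwise divergences. In particular, the variance inequality stated by Amini et al. (2025) for the stepwise KL estimator needs an additional hypothesis. Give the outcomes "event at 1", "event at 2" and "no event" true probability $1/3$ and model probability $1/4$ each. Put the model's remaining mass on a second cause at interval 2. The log-likelihood ratio is then constant, while the sum of stepwise divergences is a constant plus $Y_2\log(3/2)$.

Our results have several limitations. They concern unit temperature and cause-specific teachers. The excess-deviance statements are asymptotic in $n$ for a fixed model. For $\epsilon\ge1$ the guarantees hold, but we do not claim optimality. In practice $\epsilon$ must be chosen, for example by comparing a pilot student with the teacher, and we have not evaluated this on data.

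# A. Proofs

## A.1. Proof of Proposition 2.2

*Proof.* Condition on $Z$ and let $\mathcal F_k=\sigma(C,\delta_1,\dots,\delta_k)$. Then $Y_k$ is $\mathcal F_{k-1}$-measurable. The vectors $Y_k(\delta_k-\lambda_k)$ are martingale differences with conditional covariance $Y_k\Omega_k$. Write

$$G=\sum_kY_kx_k^\top(\delta_k-\lambda_k)+\sum_kY_kg_k.\tag{6}$$

The terms of $W$ with index at least $k$ are orthogonal to $Y_k$. On $\{Y_k=1\}$, the earlier terms sum to $-U_{k-1}$. Hence $E(WY_k)=-y_kU_{k-1}$, and

$$\operatorname{Cov}(G,W)=\sum_ky_k(x_k^\top\Omega_ku_k-g_kU_{k-1}),\qquad\operatorname{Var}(W)=\sum_ky_k\|u_k\|_k^2.$$

Taking $2\operatorname{Cov}(G,W)-\operatorname{Var}(W)$ gives (1).

Next, $\Omega_k^{-1}=\operatorname{diag}(\lambda_k)^{-1}+\mathbf 1\mathbf 1^\top/s_k$. If $|w_j|\le\lambda_{kj}$ for all $j$, then

$$w^\top\Omega_k^{-1}w\le a_k+a_k^2/s_k=o_k,\tag{7}$$

with equality at $w=\lambda_k$. Cauchy–Schwarz now gives (2). $\square$

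## A.2. Proof of Theorem 3.1

*Proof.* **Part (a).** Let $K=m^2$. Set the hazard to $m^{-3}$ in the first $K-m$ intervals and to $1/2$ in the last $m$. With $N=\sum_kN_k$, the best constant hazard is $\mu=EN/EX$, and $\Gamma_0=N-\mu X$.

An early event has probability at most $1/m$, and no event has probability at most $2^{-m}$. Thus $N\to1$ and $X/K\to1$ in probability as $m\to\infty$. Bounded convergence gives $K\mu\to1$ and $\Sigma_0\to0$. On the other hand,

$$V=\sum_kS_{k-1}a_ks_k\ge\tfrac12P(K-m<D\le K)\to\tfrac12.$$

Since $\sqrt{\Sigma_\alpha}\ge\alpha\sqrt V-\sqrt{\Sigma_0}$, the ratio $\mathcal E_\alpha/\mathcal E_0=\Sigma_\alpha/\Sigma_0$ diverges.

**Part (b), upper bound.** On $\{Y_l=1\}$, the earlier terms of $G=\sum_kY_kx_k^\top(\delta_k-\mu_k)$ are functions of $Z'$. Correct specification therefore makes these terms centered and orthogonal. Conditioning on $Z$ gives

$$v^\top\Sigma_0v=E\sum_ky_k(\sigma_k^2+g_k^2)\ge v^\top Vv.$$

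The triangle inequality for $\Gamma_0-\alpha M$ yields $\Sigma_\alpha\preceq(1+\alpha)^2\Sigma_0$.

**Part (b), sharpness.** Take one cause and no censoring. A fraction $p$ of subjects have constant hazard $a=1-s$, and the rest have hazard $p^2$. Only the teacher sees the group. With $\bar\lambda_k$ the marginal hazard, let

$$r_k=\operatorname{logit}\bar\lambda_k+\theta s^{-k/2}.$$

This student is correct at $\theta^\star=0$. As $p\to0$, we have $\bar\lambda_k=O(p)$ and $\Sigma_0/p\to Ka/s$. Apply (1) with $u_k=\alpha x_k$ in each group. The low-risk group contributes $O(p^2)$, so

$$\frac{\Sigma_0-\Sigma_\alpha}{p}\to(2\alpha-\alpha^2)Ka-\frac{2\alpha a^2}{s}\sum_{k<l}s^{(l-k)/2}.$$

Now let $K\to\infty$. Since $aK^{-1}\sum_{k<l}s^{(l-k)/2}\to\sqrt s+s$,

$$\Sigma_\alpha/\Sigma_0\to1-(2\alpha-\alpha^2)s+2\alpha(\sqrt s+s)=(1+\alpha\sqrt s)^2.$$

Letting $s\uparrow1$ proves sharpness. The ratio is a quadratic in $\alpha$ whose linear and quadratic coefficients have positive limits. It is therefore strictly increasing on $[0,1]$ for suitable $K$ and $p$. $\square$

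## A.3. Proof of Theorem 3.2

*Proof.* **Step 1: Lower bound.** Take $u_k=\alpha_kx_k$ in (1) and put $z_k=\sqrt{y_k}\sigma_k$. For $k<l$ we have $y_l\le y_kS_{l-1}/S_{k-1}$, so (2) gives

$$y_l|g_lm_k|\le\epsilon B_{kl}z_kz_l.$$

The variance reduction is thus at least $z^\top Q_Az$, while the label noise has variance $\|z\|^2$. For $A=\alpha I$, the smallest eigenvalue of $Q_A$ is $\alpha(2-\alpha-2\epsilon h)$.

**Step 2: The extremal family.** Given $z\in\mathbb R^K$, take no censoring and set

$$x_k=\frac{z_k}{\sqrt{S_{k-1}a_ks_k}}\mathbf 1,\qquad m_k=z_k\sqrt{o_k/S_{k-1}},\qquad g_k=\epsilon m_k.$$

For $\epsilon<1$, this is the student $\mu=(1-\epsilon)\lambda$. For larger $\epsilon$, we define $G$ by (6). Identity (1) and the identities below remain valid.

The variables $e_k=(N_k-a_kY_k)/\sqrt{S_{k-1}a_ks_k}$ are centered and orthonormal. Telescoping $Y_{k+1}/S_k-Y_k/S_{k-1}$ gives

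$$Y_l/S_{l-1}-1=-\sum_{k<l}\sqrt{o_k/S_{k-1}}\,e_k.$$

Substitution in (6) yields

$$G-EG=\sum_k(Tz)_ke_k,\qquad\operatorname{Var}(G)=\|Tz\|^2.\tag{8}$$

The schedule subtracts $\sum_k\alpha_kz_ke_k$. Its variance reduction is exactly $z^\top Q_Az$, because

$$Q_A=T^\top T-(T-A)^\top(T-A).\tag{9}$$

This proves equality for $\epsilon<1$.

These cases occur at population optima. Let $Z=\pm1$ with equal probability, independently of the outcome. Put $r_k=r_k^0+\theta Zx_k$, where $r^0$ gives hazards $(1-\epsilon)\lambda$. At $\theta=0$ we have $\Gamma_0=ZG$, which has mean zero, so $\theta^\star=0$.

**Step 3: Bound on $h$.** For $w_k=\sqrt{o_k}$,

$$\frac{\{(B+B^\top)w\}_k}{w_k}=\sum_{l>k}o_l\sqrt{\frac{S_{l-1}}{S_{k-1}}}+\sum_{l<k}o_l\sqrt{\frac{S_{k-1}}{S_{l-1}}}.$$

Use $o_l\le2(1-\sqrt{s_l})/s_{\min}$ together with

$$(1-\sqrt{s_l})S_{l-1}^{1/2}=S_{l-1}^{1/2}-S_l^{1/2},\qquad(1-\sqrt{s_l})S_{l-1}^{-1/2}\le S_l^{-1/2}-S_{l-1}^{-1/2}.$$

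Each sum telescopes to at most $2/s_{\min}$. The Schur test gives $2h\le4/s_{\min}$. $\square$

## A.4. Proof of Theorem 4.1

*Proof.* **Part (a).** The matrix $T^{-1}=\sum_{i\ge0}(\epsilon B)^i$ is positive on and above the diagonal. Hence $T^{-1}T^{-\top}$ has positive entries. By Perron–Frobenius, $\kappa^\star$ is simple and has a positive unit eigenvector $z=z^\star$.

Since $Tz=z-\epsilon Bz=\kappa^\star T^{-\top}z$, we have $\kappa^\star z\le Tz\le z$ coordinatewise. The left inequality is an equality in the first coordinate, and the right one in the last. This proves the bounds on $\alpha^\star$.

For this schedule $(T-A)z=0$, so (9) gives $Q_Az=\kappa^\star z$. The off-diagonal entries of $Q_A$ are nonpositive. Therefore, for every $w$,

$$w^\top(Q_A-\kappa^\star I)w=\sum_{k<l}(-Q_A)_{kl}\,z_kz_l\Big(\frac{w_k}{z_k}-\frac{w_l}{z_l}\Big)^2\ge0.$$

Theorem 3.2 gives the guarantee.

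**Part (b).** In the extremal family at $z^\star$, the label noise has variance one and $\operatorname{Var}(G)=\kappa^\star$ by (8). No rule can remove more conditional variance than is present.

By (9), any schedule has $z^{\star\top}Q_Az^\star=\kappa^\star-\|(T-A)z^\star\|^2$. Attaining $\kappa^\star$ thus forces $Az^\star=Tz^\star$. For $K\ge2$ we have $(Bz^\star)_1>0$, so $\alpha_1^\star<1=\alpha_K^\star$. The optimal schedule is then not constant, which gives the strict inequality.

**Part (c).** Use the two-point design of Appendix A.3 at $z^\star$, and let $p=P(Z=1)$ be unknown. At $\theta=0$ the mean gradient is $(2p-1)EG$. Implicit differentiation gives $d\theta^\star/dp=2EG/H$ at $p=1/2$, where the Fisher information for $p$ is $4$.

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator is $N(0,(EG)^2/H^2)$ convolved with another law. Hence $\mathcal E\ge(EG)^2/(2H)$. The claim follows from $\Sigma_0=(EG)^2+\kappa^\star V$. $\square$

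## A.5. Proof of Theorem 4.2

*Proof.* **Step 1: Operator limit.** Partition $[0,\sum_ko_k]$ into consecutive cells of lengths $o_k$. In the basis of normalized cell indicators, $B$ represents the kernel equal to $I(k<l)\sqrt{S_{l-1}/S_{k-1}}$ on cell $(k,l)$.

Since $-\log s_k=o_k+O(o_k^2)$, these kernels converge in $L^2$ to the kernel $e^{-(u-t)/2}I(0<t<u<\Lambda)$ of an operator $\mathcal B$. Direct integration shows that $\mathcal B^*\mathcal B$ has kernel $e^{-|t-u|/2}-e^{-(t+u)/2}$. Thus

$$\mathcal B+\mathcal B^*=\mathcal G_0,\qquad \epsilon(\mathcal B+\mathcal B^*)-\epsilon^2\mathcal B^*\mathcal B=\epsilon(1-\epsilon)\mathcal G_\epsilon,$$

where $\mathcal G_\epsilon$ has the positive semidefinite kernel

$$e^{-|t-u|/2}+\frac{\epsilon}{1-\epsilon}e^{-(t+u)/2}.$$

Differentiation shows that $f=\mathcal G_\epsilon w$ satisfies $f/4-f''=w$ and the boundary conditions in (3). So $\mathcal G_\epsilon$ is the Green operator of this problem, and its largest eigenvalue is $(1/4+\nu_\epsilon)^{-1}$. Norm convergence gives

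$$h\to\frac2{1+4\nu_0},\qquad1-\kappa^\star\to\frac{4\epsilon(1-\epsilon)}{1+4\nu_\epsilon}.$$

The limit of $\kappa^\star$ is positive because $\mathcal B$ is a Volterra operator, so $I-\epsilon\mathcal B$ is invertible.

**Step 2: Eigenvalues.** For $\epsilon=0$, the lowest eigenfunction is $\cos\{\omega(t-\Lambda/2)\}$, where $\nu_0=\omega^2$ and $\omega\tan(\omega\Lambda/2)=1/2$. Setting $\phi=\omega\Lambda/2$ gives the formula for $h$.

The quadratic form of (3) is $\int f'^2+(\frac12-\epsilon)f(0)^2+\frac12f(\Lambda)^2$. For $\epsilon<1/2$ it is nonnegative, and the test function $\sin(\pi t/\Lambda)$ gives $0\le\nu_\epsilon\le\pi^2/\Lambda^2$.

For $\epsilon=1/2$, the lowest eigenfunction is $\cos\omega t$ with $\omega\tan(\omega\Lambda)=1/2$. Hence $4\nu_\epsilon\sim\pi^2/\Lambda^2$.

For $c=\epsilon-1/2>0$, the test function $e^{-ct}$ gives $\limsup\nu_\epsilon\le-c^2$. Positivity of $\kappa(\epsilon,\Lambda)$ gives $\nu_\epsilon>-c^2$. Thus $\nu_\epsilon=-\omega^2$ with $\omega\to c$. The boundary conditions become

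$$\frac{c-\omega}{c+\omega}=\frac{1/2-\omega}{1/2+\omega}\,e^{-2\omega\Lambda}.$$

It follows that $\Lambda(c-\omega)\to0$, and

$$\kappa(\epsilon,\Lambda)=\frac{c^2-\omega^2}{1/4-\omega^2}=\Big(\frac{c+\omega}{1/2+\omega}\Big)^2e^{-2\omega\Lambda}\sim\Big(\frac{2c}\epsilon\Big)^2e^{-2c\Lambda}.\qquad\square$$

## A.6. Proof of Theorem 4.3

*Proof.* **Step 1: A one-interval inequality.** Whenever $P_k\ge0$ has been defined, set

$$U_k=\frac{U_{k-1}+m_k}{1+a_kP_k},\qquad u_k=x_k-P_kU_k\mathbf 1.\tag{10}$$

Then $u_k^\top\lambda_k=U_k-U_{k-1}$, and

$$\|x_k-u_k\|_k^2+s_kP_kU_k^2=q_k(U_{k-1}+m_k)^2.$$

Let $\gamma_k=(1-\kappa)\sigma_k^2-\|x_k-u_k\|_k^2-2g_kU_{k-1}$. By (2),

$$\gamma_k-s_kP_kU_k^2\ge\Phi_k(\sigma_k,|U_{k-1}|),\tag{11}$$

where

$$\Phi_k(\sigma,U)=d_k\sigma^2-2\sqrt{o_k}(\epsilon+q_k)\sigma U-q_kU^2.$$

Equality holds in the extremal family when $m_k,U_{k-1}\ge0$. If $d_k>0$, the minimum of $\Phi_k(\cdot,U)$ is $-P_{k-1}U^2$, attained at $\sigma=\sqrt{o_k}(\epsilon+q_k)U/d_k$.

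**Step 2: The recursion does not break down.** We argue by backward induction. Suppose $d_l>0$ for all $l>k$. Delete the intervals before $k$ and take no censoring, so that $y_l=S_{l-1}/S_{k-1}$.

The matrix $T'$ of this shorter problem is a trailing principal block of $T$. By triangularity, its inverse is a block of $T^{-1}$. Hence $\|T'z\|^2\ge\kappa^\star\|z\|^2$ for every $z$.

Start (10) from any $U_{k-1}=U\ge0$. Choose the member of the extremal family with arbitrary $m_k\ge0$ and

$$m_l=o_l(\epsilon+q_l)U_{l-1}/d_l\qquad(l>k).$$

Then

$$G-W=\sum_{l\ge k}Y_l\{\epsilon m_l+P_lU_l(N_l-a_l)\}.$$

We claim that this variable is constant. Suppose that, after survival through $l$, the terms beyond $l$ sum to $P_lU_l$. This holds for $l=K$ because $P_K=0$. Given $Y_l=1$, the terms from $l$ onward then sum to $\epsilon m_l+s_lP_lU_l$, whether or not an event occurs at $l$. For $l>k$, this equals

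$$\epsilon m_l+q_l(U_{l-1}+m_l)=P_{l-1}U_{l-1}.$$

Continuing backward to $l=k$ proves the claim.

Summing the equalities (11) with weights $y_l$ gives $\sum_{l\ge k}y_l\gamma_l=\Phi_k(\sigma_k,U)$. We can also evaluate this sum from (1) and (8), using $\operatorname{Var}(G-W)=0$ and accounting for the initial value $U$. This gives

$$\Phi_k(\sigma_k,U)=\|T'z\|^2-\kappa\|z\|^2-2\epsilon U\sum_{l\ge k}\sqrt{y_lo_l}\,z_l\ge(\kappa^\star-\kappa)\|z\|^2-\frac{2\epsilon U\|z\|}{\sqrt{s_{\min}}},$$

where we used $\sum_ly_la_l\le1$.

With $U=0$, the bound $\|z\|\ge\sigma_k$ gives $d_k\ge\kappa^\star-\kappa>0$. With $U=1$, minimizing over $\sigma_k$ gives $P_{k-1}\le\epsilon^2/\{s_{\min}(\kappa^\star-\kappa)\}$. Also $P_{k-1}\ge q_k\ge0$. This completes the induction.

**Step 3: The guarantee.** Now take any $\epsilon$-close student and any censoring distribution, and use (10) with $U_0=0$. Put $y_{K+1}=0$. By (1) and (11),

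$$\operatorname{Var}(G)-\operatorname{Var}(G-W)-\kappa\sum_ky_k\sigma_k^2=\sum_ky_k\gamma_k\ge\sum_k(s_ky_k-y_{k+1})P_kU_k^2\ge0.$$

**Step 4: Identification of the labels.** Since $N_l=0$ for $l<X$, telescoping (5) gives, on $\{Y_k=1\}$,

$$\rho_k-1=\sum_{l\ge k}Y_lP_l(N_l-a_l)\prod_{i=k}^l(1+a_iP_i)^{-1}.\tag{12}$$

Thus $E(\rho_k\mid Y_k=1,Z)=1$, and the labels are unbiased. By (10), $U_l=\sum_{k\le l}m_k\prod_{i=k}^l(1+a_iP_i)^{-1}$. Consequently,

$$v^\top\Gamma=\sum_kY_k\{g_k+m_k(\rho_k-1)\}=\sum_lY_l\{g_l+P_lU_l(N_l-a_l)\}=G-W,$$

so Step 3 applies to the tilted labels.

If no event is observed, then $\rho_k\le1$. Otherwise $\rho_X=1+q_X$. The relations $\rho_k=\rho_{k+1}/(1+a_kP_k)$ and $q_{k+1}\le P_k$ then give, by backward induction,

$$0<\rho_k\le\frac{1+P_k}{1+a_kP_k}=1+q_k\le\frac1{a_k}.\tag{13}$$

This proves (a).

**Step 5: The life-table student.** Here $\mu=\lambda$, and $H$ is block diagonal with blocks $y_k\Omega_k$. The $k$th block of the tilted gradient is $Y_k(\rho_k-1)\lambda_k$. By (13), $E(\rho_k^2\mid Y_k=1)\le1+q_k$. Hence (7) gives

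$$\mathcal E=\tfrac12\sum_ko_k\operatorname{Var}(\rho_k\mid Y_k=1)\le\tfrac12\sum_ko_kq_k\le\tfrac\Lambda2\max_kP_k.$$

Part (a) yields the upper bound.

A schedule has $\mathcal E=\frac J2\sum_k(1-\alpha_k)^2$. Let $w$ be a unit vector with $w^\top Bw=h$. Cauchy–Schwarz gives $|(Bw)_k|\le\sqrt{o_k\Lambda}$. If the schedule guarantees $\kappa$, then Theorem 3.2 implies

$$\kappa\le w^\top Q_Aw\le1-2\epsilon h+2\epsilon\,w^\top(I-A)Bw\le1-2\epsilon h+2\epsilon\Big\{\Lambda\max_ko_k\sum_l(1-\alpha_l)^2\Big\}^{1/2}.$$

Rearranging proves the lower bound. $\square$

## A.7. Proof of Proposition 4.4

*Proof.* The optimal schedule and the recursion (4) are continuous in the teacher's hazards. The labels therefore converge boundedly to their exact-teacher versions, and the gradient covariance converges to the corresponding $\Sigma$.

For the schedule, $E(L_{kj}\mid Y_k=1,Z)$ has relative error at most $\zeta/\sqrt n$. For the tilted labels, put $t_l=\tilde a_lP_l/(1+\tilde a_lP_l)$. Identity (12) reads

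$$\rho_k-1=\sum_{l\ge k}Y_l\Big\{t_l\prod_{i=k}^{l-1}(1-t_i)\Big\}\Big(\frac{N_l}{\tilde a_l}-1\Big).$$

The weights in braces sum to at most one. Hence $|E(\rho_k\mid Y_k=1,Z)-1|\le\max_l|a_l/\tilde a_l-1|$, and the mean label has relative error at most $2\zeta/\sqrt n+O(1/n)$.

In both cases, these expressions show that $\sqrt n\,E\Gamma$ converges at $\theta^\star$ to some vector $b$. By (7) and Cauchy–Schwarz,

$$|v^\top b|\le\sqrt c\,\zeta\,E\sum_ky_k\sqrt{o_k}\,\sigma_k\le\zeta\sqrt{c\,\bar o\,v^\top Vv}.$$

Thus $bb^\top\preceq c\zeta^2\bar o\,V$. The Lindeberg central limit theorem and concavity show that $\sqrt n(\hat\theta-\theta^\star)$ converges to $N(H^{-1}b,H^{-1}\Sigma H^{-1})$. Therefore $\mathcal E=\frac12\operatorname{tr}\{H^{-1}(\Sigma+bb^\top)\}$. Combining this with $\Sigma_0-\Sigma\succeq\kappa V$ proves the claim. $\square$
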